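# Rigidity of regular exact adjoint formulas for generic vector fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsuda and Miyatake showed that a generalized partitioned Runge–Kutta (GPRK) formula for the adjoint system gives the exact gradient of a partitioned Runge–Kutta (PRK) solution, and asked for similar recipes for other solvers. This paper determines how far such recipes extend for generic vector fields in dimension $d\ge3$. The forward step may be any smooth map. The adjoint step may be any analytic function of finitely many parameters and of the Jacobians at $m$ points. We assume that the points are distinct and depend locally invertibly on the state, and that the formula depends nondegenerately on each Jacobian. If $m\le d-2$ and the gradient is exact, then the forward step is locally an $m$-stage Runge–Kutta step with constant matrix coefficients and constant shifts. For GPRK formulas with nonzero weights at each point and small step size, it is a PRK step up to constant scalings and shifts. The bound is sharp. For generic polynomial vector fields, other steps appear at $m=d-1$, and $2d+1$ points suffice locally for every smooth step.

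## 1. Introduction

Let the ordinary differential equation
$$\frac{\mathrm d}{\mathrm dt}x=f(x),\qquad x(0)=\theta\in\mathbb R^d,$$
be discretized by a one-step method $x_{n+1}=\Phi(x_n)$. Fitting such a model to data, or training a network built from it, requires the gradient $\nabla_\theta C(x_N)$ of a cost function. Finite differences need about $d$ further integrations. The adjoint method needs one backward integration, but in general it only approximates the gradient.

For Runge–Kutta (RK) methods, a suitable RK formula for the adjoint system returns the gradient exactly [4, 10]. Matsuda and Miyatake [6] extended this to PRK methods by enlarging the class of adjoint formulas, and proposed finding recipes for further solvers. Exact adjoints have also been derived for exponential integrators [9] and relaxation RK methods [1]. Tran, Southworth and Leok [12] showed that, for any one-step method, the exact adjoint step is its cotangent lift. This does not say when the lift can be obtained by integrating the adjoint system, whose coefficients are the Jacobians of $f$.

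One could try to go beyond [6] in two ways:

- use a more general adjoint formula, for example one with matrix coefficients or matrix exponentials;
- evaluate the Jacobians at specially chosen points, instead of the stage values of the forward method.

We allow both at once. For generic $f$, and under a nondegeneracy assumption corresponding to the nonzero weights of [6], exactness with at most $d-2$ points forces $\Phi$ to be locally an RK step with matrix coefficients. The points must then be its stage values. Any other step needs at least $d-1$ Jacobians, so the cost grows with $d$ as it does for finite differences. The number $d-1$ cannot be increased.

The closest converse results known to us are the necessity of the symplecticity conditions for a pair of RK formulas (see [10]) and the characterization of B-series methods by equivariance across all dimensions [7]. Here there is one vector field in one dimension, and no expansion, locality or equivariance is assumed for $\Phi$. The proof counts Taylor coefficients, as in the formal theory of overdetermined systems [11], and uses the argument behind multijet transversality [3].

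Section 2 recalls the result of [6] and fixes the setting. Section 3 proves the rigidity theorems. Section 4 gives the sharpness examples and applications, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Adjoint method

The adjoint system is $\lambda'=-\nabla f(x)^\top\lambda$. It is integrated backward from $\lambda_N=\nabla C(x_N)$. By the chain rule, the result is the exact gradient for all $C$ and $N$ precisely when each backward step is $\lambda_n=\nabla\Phi(x_n)^\top\lambda_{n+1}$.

### 2.2. Exact gradient calculation

Split $x=(x^{[1]},x^{[2]})$, and write $J^{[kl]}$ for the blocks of a matrix $J$. Given Jacobians $J_1,\dots,J_s$, the GPRK formula of [6] is
$$
\begin{aligned}
\lambda^{[l]}_{n+1}&=\lambda^{[l]}_n-h\sum_{i,k}B_i^{[lk]}\,(J_i^{[kl]})^\top\Lambda_i^{[k]},\\
\Lambda_i^{[l]}&=\lambda^{[l]}_n-h\sum_{j,k}A_{ij}^{[lk]}\,(J_j^{[kl]})^\top\Lambda_j^{[k]}.
\end{aligned}\tag{1}
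$$

**Theorem 1** ([6]). *Let $\Phi$ be a PRK step with coefficients $(a^{[l]},b^{[l]})$ and nonzero weights, and let $J_i$ be the Jacobian at its $i$th stage value. Then (1) gives the exact gradient if*
$$B_i^{[lk]}=b_i^{[k]},\qquad A_{ij}^{[lk]}=b_j^{[k]}-b_j^{[k]}a_{ji}^{[l]}/b_i^{[l]}.$$

Put $\mathbb M=\mathbb R^{d\times d}$. An *adjoint formula with $m$ Jacobians* is a real-analytic map $P$ from an open subset of $\mathbb R^\mu\times\mathbb M^m$ to $\mathbb M$. It defines the backward step
$$\lambda_n=P(\omega;J_1,\dots,J_m)^\top\lambda_{n+1}.$$
The parameter $\omega$ holds the step size and the coefficients. Each Jacobian may be used any number of times.

A *solution* consists of a value of $\omega$ and smooth maps $\Phi,X_1,\dots,X_m:U\to\mathbb R^d$ on a connected open set $U$, such that
$$\nabla\Phi(x)=P\bigl(\omega;\nabla f(X_1(x)),\dots,\nabla f(X_m(x))\bigr),\qquad x\in U.\tag{2}$$
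All these data may depend on $f$ in any way. Along a solution we write
$$J_p=\nabla f(X_p),\qquad T_p=\nabla^2f(X_p),\qquad E_p=\nabla X_p,\qquad W_p=\partial P/\partial J_p .$$
Thus $T_p$ is a symmetric bilinear map and $W_p$ is a linear operator on $\mathbb M$. For $a\in\mathbb R^d$, $T_pa$ denotes the matrix of $v\mapsto T_p(a,v)$.

A solution is *regular* if, at every $x$, the points $X_p(x)$ are distinct and all $E_p$ and $W_p$ are invertible. For RK stage values, $E_p=I+O(h)$. For (1), $W_p$ is invertible when the weights are nonzero and $h$ is small.

### 2.3. Generic vector fields

A statement holds *for almost every $f$* if there is $D_0$ with the following property. For every $D\ge D_0$ and every smooth $f_0:\mathbb R^d\to\mathbb R^d$, it holds for $f=f_0+g$ for Lebesgue-almost every polynomial field $g$ of degree at most $D$. The case $f_0=0$ gives polynomial vector fields.

For $z=(z_1,\dots,z_n)$, let $j^kf(z)$ be the list of derivatives of $f$ of order at most $k$ at these points.

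**Lemma 1.** *Let $\mathcal G(y,j)\in\mathbb R^r$ be a smooth submersion on an open set, where $y\in\mathbb R^N$ and $j$ is such a list. Suppose $r>N+nd$. Then, for almost every $f$, there are no $y$ and no distinct $z_1,\dots,z_n$ with $\mathcal G(y,j^kf(z))=0$. One may take $D_0=n(k+1)$.*

*Proof.* For distinct points, $g\mapsto j^kg(z)$ is onto by Hermite interpolation. So $(y,z,g)\mapsto\mathcal G(y,j^k(f_0+g)(z))$ is a submersion. Its zero set is a manifold of smaller dimension than the space of fields $g$. The projection of this manifold to that space has measure zero. ∎

We apply the lemma to countably many maps $\mathcal G$ at once, always with bounded $n$ and $k$.

## 3. Rigidity

### 3.1. Main results

A *matrix RK step* is a map $\Phi$ defined by
$$
\begin{aligned}
X_p&=V_px+v_p+\sum_{q=1}^mM_{pq}\bigl(f(X_q)-K_qX_q\bigr),\\
\Phi&=V_0x+v_0+\sum_{q=1}^mM_{0q}\bigl(f(X_q)-K_qX_q\bigr),
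\end{aligned}\tag{3}
$$
with constant matrices $V_p,M_{pq},K_q$ and constant vectors $v_p$. The stage equations are required to have an invertible derivative with respect to $(X_1,\dots,X_m)$.

This class contains RK methods, PRK methods, and exponential RK methods with a fixed linear part. Differentiating (3) gives an exact adjoint formula with $m$ Jacobians. Our main theorem is the converse.

**Theorem 2.** *Let $1\le m\le d-2$, and let $P$ be an adjoint formula with $m$ Jacobians. For almost every $f$, every regular solution of (2) has the form (3) near each $x_0\in U$. One may take $K_q=J_q(x_0)$, with $V_q$ and $M_{0q}$ invertible for $q\ge1$.*

For GPRK formulas the coefficients are scalar on each block. Let each of the $s$ stages of (1) use the Jacobian at one of the points $X_1,\dots,X_m$. Let $\bar B_p^{[lk]}$ be the sum of the weights $B_i^{[lk]}$ of the stages that use $X_p$.

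**Theorem 3.** *Fix the partition, the number $s$, and an assignment of the stages to $m\le d-2$ points. For almost every $f$ the following holds.*

*Take any coefficients in (1) with all $\bar B_p^{[lk]}\ne0$. There is $\varepsilon>0$, depending only on these coefficients and the fixed data, with this property. Suppose that (1), with $h>0$, gives the exact gradient of $\Phi$ on a connected open set $U$. Suppose also that on $U$ the $X_p$ are distinct, the $E_p$ are invertible, and $h\|J_p\|<\varepsilon$. Then, on all of $U$,*
$$
\begin{aligned}
X_p^{[l]}&=u_p^{[l]}x^{[l]}+v_p^{[l]}+h\sum_qa_{pq}^{[l]}f^{[l]}(X_q),\\
\Phi^{[l]}&=x^{[l]}+v_0^{[l]}+h\sum_qb_q^{[l]}f^{[l]}(X_q),
\end{aligned}\tag{4}
$$
*with constant scalars $u_p^{[l]},a_{pq}^{[l]},b_q^{[l]}$ and constant vectors $v_p^{[l]}$. Moreover, $\bar B_p^{[lk]}=b_p^{[k]}u_p^{[l]}$.*

**Remark 1.** Suppose that $\Phi$ and the $X_p$ fix two equilibria in $U$ that differ in both blocks. Substituting them into (4) gives $u=1$ and $v=0$. Then $\Phi$ is a PRK step, and we are in the situation of Theorem 1.

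The proof has three parts. We first bound the additional equations that can hold along a solution. We then deduce that each $W_p$ is a two-sided matrix multiplication. Finally we integrate.

### 3.2. Relations along a solution

Let $\mathcal A$ be the unital $\mathbb Q$-algebra generated by the entries of all partial derivatives of $P$ with respect to $J=(J_1,\dots,J_m)$. Let $\mathcal A[T]$ be the ring of polynomials over $\mathcal A$ in the independent entries of $T=(T_1,\dots,T_m)$. Both are countable.

Fix a regular solution. An element $r\in\mathcal A[T]$ is a *relation at $x$* if it vanishes along the solution near $x$. Let $\mathcal N(x)$ be the real span of the linear functionals $\partial_Tr$, evaluated at $x$, over all relations at $x$.

For $\zeta\in\mathbb R^d\setminus\{0\}$, put
$$N_\zeta=\{c\zeta^\top:c\in\mathbb R^d\},\qquad \eta_p=E_p^{-\top}\zeta,$$
and let $\pi_\zeta:\mathbb M\to\mathbb M/N_\zeta$ be the projection. For $a,c\in(\mathbb R^d)^m$, put
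$$Y_p=T_pa_p+c_p\eta_p^\top,\qquad \dot T_p(u,v)=(\eta_p^\top u)(\eta_p^\top v)\,c_p .$$
Given a relation $\alpha\in\mathcal A$ at $x$, possibly zero, define the linear map
$$\sigma_\zeta(a,c)=\Bigl(\pi_\zeta\sum_pW_pY_p,\quad \partial_J\alpha[Y],\quad \bigl(\nu[\dot T]\bigr)_{\nu\in\mathcal N(x)}\Bigr).$$

**Lemma 2.** *For almost every $f$, every regular solution satisfies, for all $x$, $\zeta$ and $\alpha$ as above,*

*(i) $\dim\mathcal N(x)\le md$;*

*(ii) $\operatorname{rank}\sigma_\zeta\le md$.*

*Proof.* (i) Suppose that $md+1$ relations have independent $T$-differentials at $x$. By regularity, we can choose $\mu+1$ points $x_t$ near $x$ such that all $m(\mu+1)$ points $X_p(x_t)$ are distinct. Evaluating the relations at every $x_t$ gives $(\mu+1)(md+1)$ equations with independent differentials. This number exceeds $\mu+(\mu+1)md$. So Lemma 1, with $y=\omega$, excludes the situation. There are only countably many choices of relations.

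(ii) Choose relations $r_i$ whose $T$-differentials span $\mathcal N(x)$. Consider the matrix of
$$(c_0,a,c)\mapsto\Bigl(c_0\zeta^\top-\sum_pW_pY_p,\quad\partial_J\alpha[Y],\quad\bigl(\partial_Tr_i[\dot T]\bigr)_i\Bigr),\qquad c_0\in\mathbb R^d.\tag{5}$$
Its entries are polynomials in $\zeta$, and its rank is $d+\operatorname{rank}\sigma_\zeta$. If (ii) fails, then some $\rho=(m+1)d+1$ rows have a maximal minor that is a nonzero polynomial in $\zeta$. Fix these rows.

Expand the identities $\nabla\Phi-P=0$, $\alpha=0$ and $r_i=0$ in Taylor series at $x$, with increment $\xi$. For $k\ge2$, the *variables of level $k$* are

- the homogeneous part $\varphi$ of degree $k+1$ of $\Phi$;
- the parts $\psi_p$ of degree $k$ of the $X_p$;
- the parts $g_p$ of degree $k+1$ of $f$ at the points $X_p(x)$.

The *equations of level $k$* are the parts of degree $k$ of $\nabla\Phi-P$ and $\alpha$, and the parts of degree $k-1$ of the $r_i$. We keep only the $\rho$ chosen components.

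Up to terms involving only $\omega,E,J,T$ and lower levels, the part of degree $k$ of $J_p(x+\xi)$ is
$$T_p\psi_p(\xi)+\nabla g_p(E_p\xi),$$
and the part of degree $k-1$ of $T_p(x+\xi)$ is $\nabla^2g_p(E_p\xi)$. The equations of level $k$ therefore involve no higher level, and they are affine in the variables of level $k$. Their linear part is obtained from (5) by replacing $\zeta$ with $\nabla_\xi$ and $(c_0,a_p,c_p)$ with $(\varphi,\psi_p,g_p\circ E_p)$.

This linear part is onto. Indeed, for the inner product $\langle u,v\rangle=(u(\nabla)v)(0)$ on polynomials, its transpose is multiplication by the transposed polynomial matrix of the chosen rows. That multiplication is injective because a maximal minor is nonzero.

By block triangularity, the equations of levels $2,\dots,k_0$ define a submersion $\mathcal G$. Its domain is the open set where the $E_p$ are invertible and the minor is a nonzero polynomial. Let $y$ collect $\omega$, the $E_p$, and all the $\varphi$ and $\psi_p$. With $n_k=\binom{k+d-1}{d-1}$, the numbers in Lemma 1 satisfy
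$$r\ge\rho\sum_{k=2}^{k_0}n_{k-1},\qquad N\le\mu+md^2+(\rho-1)\sum_{k=2}^{k_0}n_{k+1}.$$
Since $n_{k+1}/n_{k-1}\to1$, we have $r>N+md$ for some $k_0$ depending only on $d,m,\mu$. Lemma 1, applied to the countably many choices of relations and rows, finishes the proof. ∎

### 3.3. The form of the operators $W_p$

From now on, $m\le d-2$ and $f$ satisfies Lemma 2. Define
$$Sa=\sum_pW_p(T_pa_p),\qquad \nu_{a,\Theta}[\dot T]=\Bigl\langle\Theta,\sum_pW_p(\dot T_pa_p)\Bigr\rangle ,$$
where $a\in(\mathbb R^d)^m$, $\Theta\in\mathbb M$, and the bracket is the Frobenius product. Here $\dot T$ ranges over all $m$-tuples of symmetric bilinear maps.

**Lemma 3.** *For subspaces $\mathcal K\subset(\mathbb R^d)^m$ and $\mathcal C\subset\mathbb M$, the functionals $\nu_{a,\Theta}$ with $a\in\mathcal K$ and $\Theta\in\mathcal C$ span a space of dimension at least $\frac12\dim\mathcal K\dim\mathcal C$.*

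*Proof.* Identify $\nu_{a,\Theta}$ with the list of quadratic maps $\xi\mapsto(a_p^\top\xi)(W_p^*\Theta)\xi$, $p=1,\dots,m$. Order their monomials first by $p$, then by output component, and then lexicographically in $\xi$.

Choose a basis of $\mathcal K$ with distinct leading positions $(p,i)$. Since $W_p$ is invertible, for each $p$ there is a basis of $\mathcal C$ for which the matrices $W_p^*\Theta$ have distinct leading positions $(k,j)$. Pair each basis vector with leading position $(p,i)$ with all members of the $p$th basis. The resulting leading monomials are $(p,k,\xi_i\xi_j)$, and each occurs at most twice. ∎

Call $x$ *typical* if every element of $\mathcal A[T]$ that vanishes at $x$ is a relation at $x$. The other points lie in the boundaries of countably many closed sets. By Baire's theorem, typical points are dense.

**Lemma 4.** *At a typical point, $\pi_\zeta S$ is injective for every rational $\zeta\ne0$, and $\mathcal N(x)=0$.*

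*Proof.* Let $\mathcal F\subset\mathbb M$ be spanned by the values at $x$ of finitely many matrices with entries in $\mathcal A$. Then
$$Sa\in\mathcal F,\quad\Theta\perp\operatorname{im}S+\mathcal F\quad\Longrightarrow\quad\nu_{a,\Theta}\in\mathcal N(x).\tag{6}$$
To see this, append the generators of $\mathcal F$ to the columns of $S$, and let the resulting matrix have rank $t$ at $x$. Its minors of order $t+1$ are relations, because $x$ is typical. At a matrix of rank $t$, the differentials of these minors span all functionals $\dot Q\mapsto\Theta^\top\dot Qw$ with $w$ in the kernel and $\Theta$ orthogonal to the range. The appended columns do not depend on $T$, so (6) follows.

Fix a rational $\zeta_0\neq0$, and put
$$\mathcal K_0=S^{-1}(N_{\zeta_0}),\qquad\kappa=\dim\mathcal K_0,\qquad H=\operatorname{im}S+N_{\zeta_0}.$$
Then
$$\dim H^\perp=d(d-1-m)+\kappa\ge d+\kappa .$$

For a dense set of $\zeta$ we have $\operatorname{rank}\pi_\zeta S\ge md-\kappa$. The last group of rows of $\sigma_\zeta$ does not involve $a$. So Lemma 2(ii), with $\alpha=0$, shows that these rows have rank at most $\kappa$. By semicontinuity this holds for all $\zeta$.

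For $c,\eta\in\mathbb R^d$, let $\dot T^{p,c,\eta}$ have $p$th component $(u,v)\mapsto(\eta^\top u)(\eta^\top v)c$ and all other components zero. Since $E_p$ is invertible, we have shown that
$$c\mapsto\bigl(\nu[\dot T^{p,c,\eta}]\bigr)_{\nu\in\mathcal N(x)}\quad\text{has rank at most }\kappa\text{ for all }p,\eta.\tag{7}$$
These tensors span the space of all $\dot T$. Hence $\kappa=0$ implies $\mathcal N(x)=0$, and it remains to exclude $\kappa\ge1$.

Suppose that $\kappa\ge1$, and choose $a\in\mathcal K_0$ and $p$ with $a_p\ne0$. For $\Theta\in H^\perp$, the functional $\nu_{a,\Theta}$ belongs to $\mathcal N(x)$ by (6), and
$$\nu_{a,\Theta}[\dot T^{p,c,\eta}]=(\eta^\top a_p)\,\langle\Theta,W_p(c\eta^\top)\rangle .$$
By (7), when $\eta^\top a_p\ne0$,
$$\dim\bigl((W_pN_\eta+H)/H\bigr)\le\kappa .\tag{8}$$
By semicontinuity, (8) holds for every $\eta$.

Let $e_1,\dots,e_d$ be the unit vectors, and put
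$$\mathcal K_j=S^{-1}(N_{\zeta_0}+W_pN_{e_j}).$$
By (8), each space $H\cap W_pN_{e_j}$ has dimension at least $d-\kappa$. Their sum is direct, and it is contained in $S(\sum_j\mathcal K_j)+N_{\zeta_0}$. Consequently
$$\dim\Bigl(\sum_j\mathcal K_j\Big/\mathcal K_0\Bigr)\ge n:=\max\{0,\ d(d-\kappa-1)\}.$$

Choose $n$ vectors from $\bigcup_j\mathcal K_j$ that are independent modulo $\mathcal K_0$. Let $\mathcal K$ be their span together with $\mathcal K_0$. For each chosen vector $a'$, (6) and (8) give $\nu_{a',\Theta}\in\mathcal N(x)$ for all $\Theta$ in a subspace of $H^\perp$ of codimension at most $\kappa$. For $a'\in\mathcal K_0$ this holds on all of $H^\perp$.

Thus the map $a'\otimes\Theta\mapsto\nu_{a',\Theta}$ sends a subspace of $\mathcal K\otimes H^\perp$ of codimension at most $n\kappa$ into $\mathcal N(x)$. Lemma 3 gives
$$\dim\mathcal N(x)\ge\tfrac12(\kappa+n)(d+\kappa)-n\kappa=\tfrac12\kappa(d+\kappa)+\tfrac12n(d-\kappa).$$
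If $\kappa\ge d$, the right side is at least $d^2$. Otherwise, with $t=d-\kappa\ge1$, it equals
$$d^2+\tfrac12dt(t-4)+\tfrac12t^2>d^2-2d .$$
Both cases contradict Lemma 2(i), since $md\le d^2-2d$. ∎

We say that an operator on $\mathbb M$ has *product form* if it is $Y\mapsto LYR$ for some matrices $L$ and $R$.

**Proposition 1.** *Along every regular solution, $W_pY=L_p(x)YE_p(x)$ for some invertible matrices $L_p(x)$. Moreover, $W_p(\omega;J)$ has product form for all $J$ in a neighbourhood of each $J(x)$.*

*Proof.* Let $x$ be typical, and let $\Bbbk\subset\mathbb R$ be the field generated by the values of $\mathcal A$ at $x$.

The independent entries of $T(x)$ are algebraically independent over $\Bbbk$. Otherwise, take a nonzero polynomial of least degree that vanishes at $T(x)$, and clear denominators. It comes from a relation at $x$. Since $\mathcal N(x)=0$, its partial derivatives also vanish at $T(x)$, which contradicts minimality.

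Let $\alpha\in\mathcal A$ vanish along the whole solution; we allow $\alpha=0$. Fix $p$ and rational vectors $c$ and $\zeta\ne0$. Let $\eta$ be a multiple of $E_p^{-\top}\zeta$ with one component equal to $1$.

By Lemma 4, the $a$-columns of $\sigma_\zeta$ have rank $md$. By Lemma 2(ii), they span all its columns. So there is $a$ such that
$$\pi_\zeta\bigl(Sa+W_p(c\eta^\top)\bigr)=0,\qquad\partial_J\alpha[(T_ia_i)_i]+\partial_{J_p}\alpha[c\eta^\top]=0 .\tag{9}$$

Suppose that some $a_i\ne0$. As $\dot T_i$ ranges over the symmetric bilinear maps, $\dot T_ia_i$ ranges over all of $\mathbb M$. Since $W_i$ is invertible, the first equation in (9) imposes $d(d-1)$ independent affine conditions on $T$, with coefficients in $\Bbbk(a,\eta)$. This field has transcendence degree at most
$$md+d-1\le d(d-1)-1$$
over $\Bbbk$. The entries of $T(x)$ would then be algebraically dependent over $\Bbbk$, a contradiction.

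Hence $a=0$. By linearity in $c$ and continuity in $\zeta$ and $x$,
$$W_p(c\zeta^\top E_p^{-1})\in N_\zeta,\qquad\partial_{J_p}\alpha[c\zeta^\top E_p^{-1}]=0\tag{10}$$
for all $c$, all $\zeta\neq0$ and all $x\in U$.

A linear operator that preserves every $N_\zeta$ is a left multiplication, as one sees by comparing $\zeta=e_i$, $e_j$ and $e_i+e_j$. This proves the first assertion.

The second part of (10) says that all first derivatives of $\alpha$ with respect to $J$ vanish along the solution. They belong to $\mathcal A$. By induction all derivatives vanish, so the analytic function $\alpha(\omega;\cdot)$ is zero near $J(x)$.

Finally, product form means tensor rank at most one in $\mathbb M\otimes\mathbb M$. It is defined by the vanishing of certain $2\times2$ minors in the entries of $W_p$. Taking these minors for $\alpha$ proves the second assertion. ∎

### 3.4. Integration

For $m=1$, the next lemma is the classical Liouville-type theorem for fractional linear maps of matrices. Its proof is the prolongation argument for structures of finite type (cf. [5]). We give it for several matrix variables.

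**Lemma 5.** *Let $d\ge3$, and let $P(Z_1,\dots,Z_m)\in\mathbb M$ be analytic near $0$. Suppose that each $\partial P/\partial Z_p$ has product form everywhere and is the identity at $0$. Then there are matrices $\Gamma_{pq}$ such that*
$$P=P(0)+\sum_pZ_pR_p,\qquad R_p=I+\sum_q\Gamma_{pq}Z_qR_q .\tag{11}$$
*They are uniquely determined by the quadratic part of $P$.*

*Proof.* We first consider a homogeneous polynomial map $Q$ of degree $n\ge2$ whose partial derivatives have the form $Y\mapsto L^pY+YR^p$. We claim that $Q=0$ if $n\ge3$, and that $Q=\sum Z_q\Gamma_{qp}Z_p$ for unique $\Gamma_{qp}$ if $n=2$.

The hypothesis reads
$$\frac{\partial Q_{kl}}{\partial(Z_p)_{ij}}=L^p_{ki}\delta_{jl}+\delta_{ki}R^p_{jl}.$$
So $Q_{kl}$ involves only variables in row $k$ or column $l$. For $i\ne k$, we have $L^p_{ki}=\partial Q_{kl}/\partial(Z_p)_{il}$ for every $l$. Hence $L^p_{ki}$ involves only row $k$. Similarly, for $j\ne l$, $R^q_{jl}$ involves only column $l$.

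For $i\ne k$ and $j\ne l$,
$$\frac{\partial^2Q_{kl}}{\partial(Z_q)_{kj}\,\partial(Z_p)_{il}}=\frac{\partial L^p_{ki}}{\partial(Z_q)_{kj}}=\frac{\partial R^q_{jl}}{\partial(Z_p)_{il}}.\tag{12}$$
The common value is independent of $k$ and $l$. It involves only row $k$, and there are at least two choices of $k$. So it is a constant $(\Gamma_{qp})_{ji}$, which is zero if $n\ge3$.

The map $\sum Z_q\Gamma_{qp}Z_p$ satisfies the same hypothesis and has the same derivatives (12). This shows uniqueness. After subtracting it, the off-diagonal entries of all $L^p$ and $R^p$ are constant, hence zero by homogeneity.

Then $Q_{kl}$ involves only the $(k,l)$ entries of the variables, and its derivatives are $L^p_{kk}+R^p_{ll}$. The alternating sum of these derivatives over the corners of a $2\times2$ submatrix vanishes. The four terms involve disjoint variables and have no constant terms, so each is zero. This proves the claim.

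Let $P_\Gamma$ denote the right side of (11). Write $Z=\operatorname{diag}(Z_p)$, and let $\mathbf 1$ be the block column of identity matrices. Then
$$\mathrm dP_\Gamma=\mathbf 1^\top(I-Z\Gamma)^{-1}\,\mathrm dZ\,(I-\Gamma Z)^{-1}\mathbf 1 .\tag{13}$$
So the partial derivatives of $P_\Gamma$ have product form, with right factors $R_p$.

The invertible operators of product form are a Lie group whose Lie algebra consists of the maps $Y\mapsto LY+YR$. Let $Q$ be the lowest nonzero homogeneous part of $P-P_\Gamma$, of degree $n\ge2$. At the point $\tau Z$,
$$(\partial_pP_\Gamma)^{-1}\partial_pP=\mathrm{id}+\tau^{n-1}\partial_pQ(Z)+O(\tau^n).$$
Hence $Q$ satisfies the hypothesis of the claim. Taking $\Gamma=0$ shows that the quadratic part of $P$ equals that of some $P_\Gamma$. For this $\Gamma$, the claim leaves no possible $Q$, so $P=P_\Gamma$. ∎

*Proof of Theorem 2.* Put $K=J(x_0)$. By Proposition 1, $W_p(\omega;K)Y=F_pYG_p$ with invertible $F_p$ and $G_p$, and Lemma 5 applies in the variables
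$$Z_p=F_p(J_p-K_p)G_p.$$
Work on a connected neighbourhood of $x_0$ on which (11) holds and $I-\Gamma Z$ is invertible.

By (13), the right factor of $W_p$ is $G_pR_p$. By Proposition 1, it is also $E_p$. Hence
$$G_pR_p=\gamma_pE_p$$
for a smooth nonvanishing scalar function $\gamma_p$. We show that $\gamma_p$ is constant.

For a matrix field $R$, put $(\operatorname{curl}R)(u,v)=(\partial_uR)v-(\partial_vR)u$. The expression
$$(\partial_uZ_q)R_qv=\gamma_qF_q\,T_q(E_qu,E_qv)$$
is symmetric in $u$ and $v$. So (11) gives
$$\operatorname{curl}R_p=\sum_q\Gamma_{pq}Z_q\operatorname{curl}R_q,$$
and therefore $\operatorname{curl}R_p=0$. Since also $\operatorname{curl}E_p=0$, we obtain
$$(\partial_u\gamma_p)E_pv=(\partial_v\gamma_p)E_pu .$$
Taking $u$ and $v$ independent gives $\nabla\gamma_p=0$.

It follows that
$$R_p=\gamma_pG_p^{-1}\nabla X_p,\qquad Z_qR_q=\gamma_qF_q\nabla\bigl(f(X_q)-K_qX_q\bigr).$$
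Integrating both equations in (11) now gives (3), with
$$V_0=P(\omega;K),\quad V_p=\gamma_p^{-1}G_p,\quad M_{0q}=\gamma_qF_q,\quad M_{pq}=V_p\Gamma_{pq}M_{0q}.\tag{14}$$
At $x_0$, the derivative of the stage equations is the identity. ∎

*Proof of Theorem 3.* Let $\omega$ consist of $h$ and the coefficients of (1). The formula $P$ depends on $h$ and $J$ only through $hJ$, and is analytic on a ball $h\|J_p\|<\varepsilon$. Also $P(0)=I$, and $W_p(0)$ multiplies block $(k,l)$ by $h\bar B_p^{[lk]}$. For small $\varepsilon$, the $W_p$ are therefore invertible on the ball, and the solution is regular.

By Proposition 1 and analyticity, the $W_p$ have product form on the whole ball. At $J=0$, an invertible entrywise multiplication $Y\mapsto F_pYG_p$ has diagonal factors. Here the multipliers are constant on blocks, so $F_p$ and $G_p$ are scalar on each block.

Apply Lemma 5 with $K=0$. The formula (1) commutes with conjugation of all $J_p$ by an invertible block diagonal matrix. By uniqueness, each $\Gamma_{pq}$ commutes with all such matrices, and so is scalar on each block.

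Choose $F_p/h$ and $G_p$ independently of $h$. Then $\Gamma$ depends only on the coefficients. After reducing $\varepsilon$, the matrix $I-\Gamma Z$ is invertible on the ball, and (11) holds there by analyticity. The preceding integration then applies on all of $U$, and (14) gives (4). The identity $M_{0p}YV_p=F_pYG_p$ gives the formula for $\bar B_p^{[lk]}$. ∎

## 4. Examples

The first two examples show that the dependence on $d$ cannot be removed. They use the formulas
$$P=I+h\sum_pB_pJ_p,\qquad\sum_pB_p=1.$$
These are consistent RK formulas for the adjoint system, obtained from (1) with $A_{ij}^{[lk]}=B_j^{[lk]}=B_j$. In both examples, $f$ is almost any polynomial field of sufficiently high degree, and $h>0$ and $x_0$ are arbitrary.

We need one observation. For $m\in\{d-1,d\}$, let $H_m(z_1,\dots,z_m)$ consist of the first $m$ columns of $\sum_p\nabla f(z_p)$. This is a map between spaces of dimension $md$.

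Suppose that $\nabla^2f(z_p)(u,v)=u_pv+v_pu$, where $u_p,v_p$ are coordinates. The derivative of $H_m$ then sends $A=[a_1,\dots,a_m]$ to $A+(\sum_pA_{pp})I_{d\times m}$, and so is invertible. By interpolation, the Jacobian determinant of $H_m$ is a nonzero polynomial in $(f,z)$. Hence, for almost every $f$, $H_m$ is a local analytic diffeomorphism at tuples $z^0$ of distinct points arbitrarily close to $x_0$.

**Example 1 (Theorem 2 fails for $m=d-1$).** *With $m=d-1$ and $B_p=1/m$, there is a regular solution near $x_0$ for which $\Phi$ is not a matrix RK step near $x_0$, with any number of stages.*

One solution is
$$X_p=x+z_p^0-x_0,\qquad\Phi_0=x+\frac hm\sum_pf(X_p).$$
Near it, the first $d-1$ columns of (2) determine the $X_p$ through $H_m^{-1}$. The last column becomes an analytic system
$$\partial_d\Phi=\mathcal H(\partial_1\Phi,\dots,\partial_{d-1}\Phi).$$

Prescribe analytic data on the hyperplane through $x_0$ normal to $e_d$, agreeing with $\Phi_0$ to second order at $x_0$. The Cauchy–Kovalevskaya theorem gives a local solution. It agrees with $\Phi_0$ to second order, so $X_p(x_0)=z_p^0$ and $E_p(x_0)=I$. It is therefore regular near $x_0$.

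By the implicit function theorem, the Taylor coefficients at $x_0$ of an $s$-stage matrix RK step are smooth functions of finitely many parameters, say $N_s$. These are its constants and its stage values at $x_0$. Any $N_s+1$ Taylor coefficients of such steps thus range over a null set.

For $s=1,2,\dots$, choose disjoint groups of $N_s+1$ Taylor coefficients of the Cauchy data, all of degree at least three. Give the $s$th group values in $[-1,1]$ outside the corresponding null set. Set the remaining coefficients of degree at least three to zero. The series converges near $x_0$, and the resulting $\Phi$ has the stated property.

**Example 2 ($2d+1$ points suffice for every step).** *Every smooth $\Phi$ satisfies (2) near $x_0$ for an RK formula with $2d+1$ Jacobians.*

We use a difference of two generic sums, as in the bound on maximal rank in [2]. Take
$$P=I+hJ_0+h\beta\sum_{p=1}^d(J_p-J_{d+p}).$$
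Put $X_0=x$, $X_{d+p}=x+z_p^0-x_0$, and
$$(X_1,\dots,X_d)=H_d^{-1}\Bigl(H_d(X_{d+1},\dots,X_{2d})+\frac{\nabla\Phi(x)-I-h\nabla f(x)}{h\beta}\Bigr).$$
For large $\beta$, this is defined near $x_0$, and (2) holds by substitution. The points need not be distinct in this example.

**Example 3 (Exponential formulas).** Exponential RK methods with a fixed linear part have the form (3), so they have exact adjoint formulas. In contrast, exponentiating the Jacobians does not work. *If $m\le d-2$, then for almost every $f$ the formula $P=\exp(h\sum_pB_pJ_p)$ has no regular solution, for any $h$ and $B_p$.*

Regularity requires $hB_1\ne0$. By Proposition 1 and analyticity, $W_1$ would have product form for all $J$. Take $hB_1J_1=\operatorname{diag}(t,-t,0,\dots,0)$ with $t\ne0$, and all other $J_p=0$. Then $W_1$ is an entrywise multiplication, and its upper left multipliers are
$$hB_1\begin{pmatrix}e^t&\sinh t/t\\ \sinh t/t&e^{-t}\end{pmatrix}.$$
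This matrix has rank two, whereas product form requires rank one.

**Example 4 (Rosenbrock, Taylor and tamed steps).** Fix the step size, and let
$$\Phi(x)=\Psi\bigl(x,f(x),\nabla f(x)\bigr).$$
Assume that $\Psi(x,F,J)$ is analytic, and is not of the form $Vx+v+MF$ on any open set. This covers the steps
$$x+h(I-hJ)^{-1}F,\qquad x+hF+\tfrac{h^2}2JF,\qquad x+\frac{hF}{1+h^2\|F\|^2}.$$
*For any adjoint formula with $m\le d-2$ and almost every $f$, no regular solution has this $\Phi$.*

Suppose there is one, and use (3) at $x_0$ with $K_q=J_q(x_0)$. Assume first that $z_q=X_q(x_0)\ne x_0$ for some $q$. Equate the Taylor coefficients of degrees $2,\dots,k_0$ of the two expressions for $\Phi$.

In degree $k$, the derivatives of $f$ at $z_q$ of order at least $k$ enter only through $M_{0q}\,g(V_q\xi)$, where $g$ is the Taylor part of degree $k$ at $z_q$. The matrices $M_{0q}$ and $V_q$ are invertible, so these equations form a submersion. Their number grows with $k_0$, while the numbers of constants and points stay bounded. Lemma 1 excludes this case.

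Since $x_0$ was arbitrary, we must have $m=1$ and $X_1(x)=x$. Then some component $\Delta$ of $\Psi-Vx-v-MF$, for suitable constants, is a nonzero analytic function that vanishes locally along $(x,f(x),\nabla f(x))$.

Replacing $\Delta$ by a partial derivative, we may assume that it vanishes along this graph while its gradient does not vanish identically there. By the chain rule, $(\partial_F\Delta,\partial_J\Delta)$ is not identically zero there either. So the linearization
$$\dot f\mapsto\partial_F\Delta[\dot f]+\partial_J\Delta[\nabla\dot f]$$
is a nonzero scalar differential operator. At a point where its leading coefficient is nonzero, it is onto on Taylor polynomials of every degree. Lemma 1, applied to sufficiently many Taylor coefficients of $\Delta(x,f,\nabla f)$, excludes this case too.

## 5. Concluding remarks

For generic vector fields, regular exact adjoint formulas with at most $d-2$ Jacobians exist only for steps that are locally matrix RK steps. Within the GPRK class, under the same bound and with nonzero weights at each point and small steps, the PRK methods treated by Matsuda and Miyatake exhaust the possibilities up to constant scalings and shifts. Both the bound $d-2$ and the linear growth in $d$ of the cost for other steps are optimal.

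The results concern formulas that see only Jacobians. They do not restrict algorithmic differentiation, which may also use values and higher derivatives of $f$. We have not treated solutions with singular $E_p$ or $W_p$. Nor have we determined the least number of points that suffices locally for every step, beyond the upper bound $2d+1$.
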